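# On the relaxation point of inertial projection and contraction algorithms for monotone inclusions with error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan and Qin proposed two self-adaptive inertial projection and contraction algorithms that differ only in the point toward which the last step is relaxed: the current iterate or the extrapolated point. We compare them on monotone inclusions with Lipschitz constant $L$ and error bound constant $\mu$. On a planar example, the second algorithm needs order $(L/\mu)^2\log(1/\varepsilon)$ iterations for all step sizes, all nonnegative inertial factors and all relaxation factors in $(0,1]$. The first attains the optimal order $(L/\mu)\log(1/\varepsilon)$ once its inertial factor is raised to order $L/\mu$, provided that the initial step size is not below order $1/L$. This holds although the projection and contraction map need not be nonexpansive. A rule for the inertial factor gives the same order without knowledge of $L$ or $\mu$, line searches or restarts, and it also adapts to Hölder error bounds. The constants are explicit but large. Finally, monotonicity cannot be weakened to pseudomonotonicity: methods built from linear combinations and projections can then need order $(L/\mu)^2/\log^2(L/\mu)$ operator evaluations to halve the distance to the solution set.

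**Keywords** Monotone inclusion · Projection and contraction method · Inertial method · Error bound · Convergence rate · Lower bound

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C33 · 90C60

## 1 Introduction

We study how fast projection and contraction algorithms solve the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in(A+B)x. \tag{1.1}$$

Here $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, and $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone. We write $\Omega$ for the solution set and $d(x)$ for the distance from $x$ to $\Omega$.

The projection and contraction step goes back to He [2] and to Solodov and Tseng [3], and it is a close relative of Tseng's splitting [4]. Given a point $u_n$, a step size $\chi_n>0$ and $\delta\in(0,2)$, it computes

$$\begin{aligned}t_n&=(I+\chi_nB)^{-1}(I-\chi_nA)u_n, & g_n&=u_n-t_n-\chi_n(Au_n-At_n),\\ \theta_n&=\langle u_n-t_n,g_n\rangle/\|g_n\|^2, & q_n&=u_n-\delta\theta_ng_n.\end{aligned}\tag{1.2}$$

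We put $\theta_n=1$ if $g_n=0$. Building on [5, 6], Tan and Qin [1] combined this step with inertia, relaxation and the step size rule

$$\chi_{n+1}=\min\Big\{\frac{\kappa\|u_n-t_n\|}{\|Au_n-At_n\|},\ \xi_n\chi_n+\tau_n\Big\},\tag{1.3}$$

where the first entry is read as $+\infty$ if $Au_n=At_n$. Their first two algorithms are as follows.

> **Algorithm 1.1** ([1, Algorithm 3.1]). Set $u_n=s_n+\zeta(s_n-s_{n-1})$, compute $q_n$ by (1.2), and set $s_{n+1}=(1-\varphi)s_n+\varphi q_n$. Update the step size by (1.3).

> **Algorithm 1.2** ([1, Algorithm 3.2]). Proceed as in Algorithm 1.1, but set $s_{n+1}=(1-\varphi)u_n+\varphi q_n$.

Both are analyzed in [1] for $\zeta,\varphi\in(0,1)$, with R-linear convergence when $B$ is strongly monotone. The second is presented as an improvement of the first, and it does slightly better in the experiments there. This raises the question that we answer: *how much can the choice of the relaxation point matter?*

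We measure speed under the error bound

$$\|v\|\ge\mu\,d(x)\quad\text{for } v\in(A+B)x,\tag{1.4}$$

which is weaker than strong monotonicity and allows many solutions. Linear convergence of projection-type methods under such conditions is well known [3, 7, 8]. The usual argument inserts (1.4) into the Fejér inequality and gives order $(L/\mu)^2\log(1/\varepsilon)$ iterations for relative accuracy $\varepsilon$.

For methods that stay in the span of the observed operator values, order $(L/\mu)\log(1/\varepsilon)$ is a lower bound already for bilinear saddle point problems [9, 10]. Momentum attains this order on bilinear problems [9]. Beyond the affine case, the approaches known to us restart an averaged method, as in Applegate, Hinder, Lu and Lubin [10], or a Halpern iteration, as in Lu and Yang [11]; see also [12, 13]. The Halpern estimates require a nonexpansive map, which (1.2) is not (Remark 3.1).

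Our starting point is the convergence condition of [1] for Algorithm 1.1, which factors:

$$\frac1\varphi-1-\varphi\zeta(1+\zeta)=\frac{(1-\varphi(1+\zeta))(1+\varphi\zeta)}{\varphi}>0.\tag{1.5}$$

It therefore says only that $\varphi(1+\zeta)<1$, and it leaves room for arbitrarily large $\zeta$. Our contributions are the following.

(i) On a planar problem satisfying (1.4), Algorithm 1.2 needs order $(L/\mu)^2\log(1/\varepsilon)$ iterations. This holds for arbitrary sequences of step sizes, inertial factors $\zeta_n\ge0$ and relaxation factors $\varphi_n\in(0,1]$ (Theorem 5.1).

(ii) If $\chi_1\ge\kappa/L$ and $\mu\le L$, Algorithm 1.1 with $\varphi=1/m$ and $\zeta=m-2$ needs $O\big((m+(L/\mu)^2/m)\log(C/\varepsilon)\big)$ iterations, where $C$ does not depend on $\mu$ or $m$ (Theorem 4.1). The order is optimal when $m$ is comparable to $L/\mu$. Under (1.5), no fixed $\zeta$ gives an acceleration (Theorem 5.2).

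(iii) A rule that occasionally doubles $m$ attains the same optimal order. It uses neither $L$ nor $\mu$, has no line search and never restarts (Theorem 4.2). Under a Hölder error bound of order $\rho>1$, the same algorithm gives $d(s_n)=O(n^{-1/(\rho-1)})$ (Corollary 4.1).

(iv) For pseudomonotone variational inequalities satisfying (1.4), the quadratic order is unavoidable up to a squared logarithm. This applies to every method built from operator evaluations, linear combinations and projections (Theorem 5.3).

Thus the order $L/\mu$ is not itself new. What is new, to our knowledge, is that it is reached for general monotone inclusions by a method that needs no restart, no nonexpansiveness and no problem constants, together with the lower bounds.

Several ingredients have antecedents. Under (1.5), Algorithm 1.1 is a mean value method in the sense of Mann [14]. The symmetric coupling (3.1) below and its quadratic energy appear in the work of You and Mallada [15] and of Zheng, Loizou, You and Mallada [16]. The latter use explicit gradient steps and obtain the quadratic order for bilinear problems. Moving anchors are studied in [17]. Testing an averaged inequality at a resolvent point, as we do in Lemma 4.1, is the idea behind the Brøndsted–Rockafellar property of enlargements [18].

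Section 2 collects basic facts. Section 3 states the algorithm and proves weak convergence. Section 4 contains the rates, Section 5 the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We repeatedly use the identity

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1** An operator $A:\mathcal H\to\mathcal H$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in\mathcal H$.

**Lemma 2.1** ([19, Chapters 20, 23 and 25]) *Let $A$ be monotone and Lipschitz continuous and let $B$ be maximal monotone. Then $A+B$ is maximal monotone and $\Omega$ is closed and convex. The resolvents of $B$ and of $A+B$ are defined everywhere and are nonexpansive. If $v_n\in(A+B)x_n$, $x_n\rightharpoonup x$ and $v_n\to0$, then $x\in\Omega$.*

**Lemma 2.2** *Let $\lambda_n\in(0,1]$ with $\sum\lambda_n=\infty$, and let real sequences satisfy $\alpha_{n+1}=(1-\lambda_n)\alpha_n+\lambda_n\beta_n$. Then $\limsup\alpha_n\le\limsup\beta_n$.*

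*Proof* If $\beta_n\le\beta$ for $n\ge k$, then $\alpha_{n+1}-\beta\le(\alpha_k-\beta)\prod_{i=k}^n(1-\lambda_i)$, and the product tends to $0$. □

## 3 Weak convergence

We work under the following conditions.

**(C1)** $\Omega\neq\emptyset$.

**(C2)** $A$ is monotone and $L$-Lipschitz continuous, and $B$ is maximal monotone.

**(C3)** $\chi_1>0$, $\kappa\in(0,1)$, $\delta\in(0,2)$, $\xi_n\ge1$, $\tau_n\ge0$, and $\sum(\xi_n-1+\tau_n)<\infty$.

> **Algorithm 3.1**
>
> **Initialization:** Choose $s_1\in\mathcal H$ and put $u_1=s_1$.
>
> **Step 1.** Compute $t_n$ and $q_n$ by (1.2), and $\chi_{n+1}$ by (1.3).
>
> **Step 2.** Choose an integer $m_n\ge2$ and set
> $$s_{n+1}=\Big(1-\frac1{m_n}\Big)s_n+\frac1{m_n}q_n,\qquad u_{n+1}=s_{n+1}+(m_n-2)(s_{n+1}-s_n).$$
> Increase $n$ by one and return to Step 1.

For $m_n\equiv m$, this is Algorithm 1.1 with $s_0=s_1$, $\varphi=1/m$ and $\zeta=m-2$. These parameters satisfy (1.5). With $e_n=u_n-t_n$ and $w_n=q_n-s_n$, Step 2 takes the symmetric form

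$$s_{n+1}=s_n+w_n/m_n,\qquad u_{n+1}=q_n-w_n/m_n.\tag{3.1}$$

We fix the constants

$$\underline\chi=\min\{\chi_1,\kappa/L\},\qquad \Pi=\prod_{n\ge1}\big(\xi_n+\tau_n/\underline\chi\big),\qquad \kappa'=\frac{1+\kappa}2,\qquad c_0=\delta(2-\delta)(1-\kappa'^2).$$

Note that $\Pi<\infty$ and $0<c_0<1$. An index $n$ is called *regular* if $\chi_n\|Au_n-At_n\|\le\kappa'\|e_n\|$. A finite interval of indices is called *clean* if all its indices are regular and $\max\chi_n\le2\min\chi_n$ on it. Both properties can be checked while the algorithm runs.

**Lemma 3.1** *We have $\underline\chi\le\chi_n\le\Pi\chi_1$. Among any family of disjoint intervals of indices, at most*

$$N_0:=\frac{\log(\Pi^2\chi_1/\underline\chi)}{\min\{\log2,\log(\kappa'/\kappa)\}}$$

*are not clean. In particular, at most $N_0$ indices are irregular.*

*Proof* Rule (1.3) gives $\chi_{n+1}\ge\min\{\kappa/L,\chi_n\}$, so $\chi_n\ge\underline\chi$. It then gives $\chi_{n+1}\le(\xi_n+\tau_n/\underline\chi)\chi_n$. Hence $\chi_n\le\Pi\chi_1$ and

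$$\sum_{n\ge1}|\log(\chi_{n+1}/\chi_n)|\le2\log\Pi+\log(\chi_1/\underline\chi).$$

At an irregular index we have $\chi_{n+1}<(\kappa/\kappa')\chi_n$. So every interval that is not clean contributes at least $\min\{\log2,\log(\kappa'/\kappa)\}$ to this sum. □

**Lemma 3.2** *Let $n$ be regular and put $\gamma_n=\delta\theta_n\chi_n$. Then $\frac12\le\theta_n\le\frac2{1-\kappa}$ and $\|q_n-t_n\|\le\|e_n\|$. Moreover, for every $y^*\in(A+B)y$,*

$$\|q_n-y\|^2\le\|u_n-y\|^2-c_0\|e_n\|^2-2\gamma_n\langle y^*,t_n-y\rangle.\tag{3.2}$$

*Proof* Regularity means $\|e_n-g_n\|\le\kappa'\|e_n\|$. Hence $\|g_n\|\ge(1-\kappa')\|e_n\|$ and

$$2\langle e_n,g_n\rangle\ge\|g_n\|^2+(1-\kappa'^2)\|e_n\|^2\ge2\sqrt{1-\kappa'^2}\,\|g_n\|\,\|e_n\|.$$

These inequalities give the bounds on $\theta_n$, and also $\theta_n^2\|g_n\|^2\ge(1-\kappa'^2)\|e_n\|^2$. (If $g_n=0$, then $e_n=0$ and $\theta_n=1$.) Since $\langle e_n,g_n\rangle=\theta_n\|g_n\|^2$, every $y\in\mathcal H$ satisfies

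$$\|q_n-y\|^2=\|u_n-y\|^2-\delta(2-\delta)\theta_n^2\|g_n\|^2-2\delta\theta_n\langle g_n,t_n-y\rangle.$$

The choice $y=t_n$ gives $\|q_n-t_n\|\le\|e_n\|$. By (1.2), $g_n/\chi_n\in(A+B)t_n$. Monotonicity then gives $\langle g_n,t_n-y\rangle\ge\chi_n\langle y^*,t_n-y\rangle$, and (3.2) follows. □

**Remark 3.1** The map $u_n\mapsto q_n$ need not be nonexpansive. Take $B=0$, $A(x_1,x_2)=(\min\{x_1,1\},x_2)$ and $\chi_n=1/2$. At $u_n=(x_1,x_2)$ with $x_1>2$, the first coordinate of $q_n$ is $x_1-\delta(2+x_2^2)/(4+x_2^2)$. Its gradient has norm greater than one whenever $x_2\neq0$.

We now define

$$V_n(y)=\|u_n-y\|^2+\|s_n-y\|^2,\qquad E_n=\min_{p\in\Omega}V_n(p),\qquad \Delta(\mathcal I)=\sum_{n\in\mathcal I}\frac{\|w_n\|^2}{m_n}.$$

The minimum is attained at the projection of $(u_n+s_n)/2$ onto $\Omega$. We have $d(s_n)^2\le E_n$ and $E_1=2d(s_1)^2$. Put

$$a=(5+2\Pi\chi_1L)^2,\qquad C_0=a^{N_0}.$$

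**Lemma 3.3** *If $n$ is regular and $y^*\in(A+B)y$, then*

$$V_{n+1}(y)\le V_n(y)-c_0\|e_n\|^2-\|w_n\|^2/m_n-2\gamma_n\langle y^*,t_n-y\rangle.\tag{3.3}$$

*If $n$ is irregular and $p\in\Omega$, then $V_{n+1}(p)\le aV_n(p)$. Consequently, for $k\le n$ and $p\in\Omega$,*

$$V_n(p)\le C_0V_k(p),\qquad E_n\le C_0E_k.\tag{3.4}$$

*If $\mathcal I=\{k,\dots,n-1\}$ is clean, then $E_k\ge E_{k+1}\ge\dots\ge E_n$ and*

$$\Delta(\mathcal I)\le E_k-E_n.\tag{3.5}$$

*Proof* By (2.1), (3.1) and $m_n\ge2$,

$$V_{n+1}(y)\le\|q_n-y\|^2+\|s_n-y\|^2-\|w_n\|^2/m_n.$$

Together with (3.2), this proves (3.3).

For any $n$ we have $\|q_n-u_n\|\le2\|e_n\|$. Since $p=(I+\chi_nB)^{-1}(I-\chi_nA)p$, we also have $\|t_n-p\|\le(1+\chi_nL)\|u_n-p\|$. Hence $\|q_n-p\|\le(5+2\chi_nL)\|u_n-p\|$, which proves the second assertion. The remaining ones follow from Lemma 3.1 and from (3.3) with $y=p$ and $y^*=0$. □

**Theorem 3.1** *Assume (C1)–(C3) and $\sum1/m_n=\infty$. Then the sequence $\{s_n\}$ of Algorithm 3.1 converges weakly to some $p^*\in\Omega$, and $\|s_n-p^*\|^2\le4C_0E_n$ for all $n$.*

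*Proof* All large indices are regular. By (3.3), $V_n(p)$ converges for each $p\in\Omega$ and $e_n\to0$. Thus the iterates are bounded, $g_n/\chi_n\to0$ and $q_n-u_n\to0$. By Lemma 2.1, all weak cluster points of $\{u_n\}$ and $\{q_n\}$ lie in $\Omega$.

Let $\{x:\langle c,x\rangle\le\beta\}$ be a half-space containing $\Omega$. Then $\limsup\langle c,u_n\rangle\le\beta$ and $\limsup\langle c,q_n\rangle\le\beta$. Lemma 2.2 gives $\limsup\langle c,s_n\rangle\le\beta$. Since $\Omega$ is closed and convex, all weak cluster points of $z_n=(u_n+s_n)/2$ lie in $\Omega$.

For $p,p'\in\Omega$, the convergence of $V_n(p)-V_n(p')$ shows that $\langle z_n,p-p'\rangle$ converges. So $\{z_n\}$ has only one weak cluster point $p^*$. By (3.1),

$$s_{n+1}=(1-2/m_n)s_n+(2/m_n)z_{n+1},$$

and Lemma 2.2, applied to each linear functional, gives $s_n\rightharpoonup p^*$.

Finally, applying (3.4) at the minimizer in $E_n$ gives $\|s_k-s_n\|\le2\sqrt{C_0E_n}$ for $k\ge n$. Letting $k\to\infty$ proves the estimate. □

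## 4 R-linear convergence

Put $R=\sqrt{2C_0}\,d(s_1)$, so that $d(s_n)\le R$ for all $n$ by (3.4). We need the error bound only in the following form.

**(C4)** There are $\mu>0$ and $r\ge0$ such that $\|v\|\ge\mu\,d(x)$ whenever $v\in(A+B)x$ and $r\le d(x)\le R$.

The main case is $r=0$, and positive $r$ is used for Corollary 4.1. Condition (C4) holds with $r=0$ if $B$ is strongly monotone.

It also holds with $r=0$ in finite dimension when the graph of $A+B$ is a finite union of polyhedra. Indeed, Robinson's theorem [20] then gives $\lambda,\eta>0$ such that $d(x)\le\lambda\|v\|$ whenever $v\in(A+B)x$ and $\|v\|\le\eta$. One can take $\mu=\min\{1/\lambda,\eta/R\}$. This covers linear programs and the signal recovery problem of [1].

We set

$$Q=1+\frac1{\underline\chi\mu},\qquad b=\frac{c_0(1-\kappa)}8,\qquad \sigma=\Big(\frac b{240}\Big)^2,\qquad C=2^{5N_0+16}C_0.$$

If $\chi_1\ge\kappa/L$, then $Q=1+L/(\kappa\mu)$. The constant $\sigma$ depends only on $\delta$ and $\kappa$. The constant $C$ depends only on $L$ and the parameters in (C3).

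The next lemma is the main step. It says that the iterates cannot remain nearly still for $3m$ iterations unless they are close to $\Omega$. Its proof applies (3.3) at a point that is in general not a solution.

**Lemma 4.1** *Assume (C1)–(C4). Let $\mathcal I=\{n_0,\dots,n_0+3m-1\}$ be clean, with $m_n=m$ on $\mathcal I$, and put $\omega=\min\{1,m/Q\}$. If $E_{n_0+3m}\ge8r^2$, then*

$$\Delta(\mathcal I)\ge\sigma\omega^2E_{n_0+3m}.\tag{4.1}$$

*Proof* Write $x=s_{n_0}$ and $D=\sqrt{\Delta(\mathcal I)}$.

*The test point.* Put

$$\chi_*=\min_{n\in\mathcal I}\chi_n,\qquad \ell=\frac{2b\omega}{\delta\chi_*m},\qquad h_n=\gamma_n\ell.$$

Lemma 3.2 and the bounds $\chi_*\le\chi_n\le2\chi_*$ give

$$b\omega/m\le h_n\le c_0/m\qquad(n\in\mathcal I).\tag{4.2}$$

Since $2b\le\delta$ and $\omega/m\le1/Q\le\underline\chi\mu$, we also have $\ell\le\mu$. Let

$$y=(I+\ell^{-1}(A+B))^{-1}x,\qquad f=\|x-y\|.$$

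Then $\ell(x-y)\in(A+B)y$. The resolvent is nonexpansive and fixes $\Omega$, so $d(y)\le d(x)\le R$. By (C4), either $d(y)<r$ or $\mu d(y)\le\ell f\le\mu f$. In both cases,

$$d(x)\le2f+r.\tag{4.3}$$

*The iterates stay near $x$.* By the Cauchy–Schwarz inequality and (3.1),

$$\frac1m\sum_{n\in\mathcal I}\|w_n\|\le2D,\qquad \|s_n-x\|\le2D\quad(n\in\mathcal I).\tag{4.4}$$

There are an index $i$ among the first $m$ indices of $\mathcal I$, and an index $k$ among the last $m$, with $\|w_i\|\le D$ and $\|w_k\|\le D$. For every $n$, the points $u_{n+1}$ and $s_{n+1}$ lie on the segment from $s_n$ to $q_n$. Hence the four points $u_{i+1},s_{i+1},u_{k+1},s_{k+1}$ lie within $3D$ of $x$. Any point $z$ within $3D$ of $x$ satisfies

$$-6Df\le\|z-y\|^2-f^2\le6Df+9D^2.$$

Therefore

$$V_{i+1}(y)-V_{k+1}(y)\le24Df+18D^2.\tag{4.5}$$

*The energy at $y$ must decrease.* For $n\in\mathcal I$, write

$$t_n-y=(x-y)+(s_n-x)+w_n+(t_n-q_n).$$

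Apply (3.3) with $y^*=\ell(x-y)$, and use (4.4) and $\|t_n-q_n\|\le\|e_n\|$. Then use (4.2), which implies $h_n\le c_0$ and $h_n\le1/m$. This gives

$$\begin{aligned}V_n(y)-V_{n+1}(y)&\ge c_0\|e_n\|^2+2h_nf\big(f-2D-\|w_n\|-\|e_n\|\big)\\&\ge(2h_n-h_n^2/c_0)f^2-2h_nf(2D+\|w_n\|)\\&\ge\frac{b\omega}mf^2-\frac2mf(2D+\|w_n\|).\end{aligned}$$

Sum over $i<n\le k$. There are between $m$ and $3m$ terms, so (4.4) yields

$$V_{i+1}(y)-V_{k+1}(y)\ge b\omega f^2-16Df.\tag{4.6}$$

*Conclusion.* By (4.5) and (4.6), $b\omega f^2\le40Df+18D^2$. As $b\omega\le1/8$, this forces $f\le41D/(b\omega)$. Evaluating $V_{i+1}$ at the projection of $x$ onto $\Omega$ and using (4.3), we obtain

$$E_{n_0+3m}\le E_{i+1}\le2(d(x)+3D)^2\le2\Big(r+\frac{83D}{b\omega}\Big)^2.$$

If $E_{n_0+3m}\ge8r^2$, it follows that $E_{n_0+3m}\le8\cdot83^2D^2/(b\omega)^2$. Since $8\cdot83^2<240^2$, this proves (4.1). □

**Theorem 4.1** *Assume (C1)–(C4), and run Algorithm 3.1 with $m_n\equiv m$. Then, for all $n\ge1$,*

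$$E_n\le C\max\Big\{r^2,\ \exp\Big(-\frac{\sigma n}6\min\Big\{\frac1m,\frac m{Q^2}\Big\}\Big)E_1\Big\}.$$

*In particular, if $r=0$, then $\{s_n\}$ converges R-linearly to a solution, and $d(s_n)\le\varepsilon d(s_1)$ after $O\big((m+Q^2/m)\log(C/\varepsilon)\big)$ iterations. The implied constant depends only on $\delta$ and $\kappa$.*

*Proof* We may assume $E_n>8C_0r^2$. Then $E_k>8r^2$ for all $k\le n$, by (3.4).

The set $\{1,\dots,n-1\}$ contains at least $n/(3m)-1$ disjoint intervals of length $3m$, and at most $N_0$ of them are not clean. By (3.5) and (4.1), each clean one multiplies the energy by at most

$$(1+\sigma\omega^2)^{-1}\le e^{-\sigma\omega^2/2}.$$

All the other indices together multiply it by at most $C_0$. Hence

$$E_n\le C_0e^{N_0+1}\exp\big(-\sigma\omega^2n/(6m)\big)E_1.$$

Since $\omega^2/m=\min\{1/m,m/Q^2\}$, this is the stated bound. R-linear convergence follows from Theorem 3.1. □

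The best choice of $m$ is of order $Q$, which is usually unknown. However, $\Delta$ is computable, and (3.5) and (4.1) bound it from both sides in terms of the energy. This suggests a doubling rule.

> **Algorithm 4.1**
>
> **Initialization:** Fix an integer $K\ge2/\sigma$ and put $M_1=2$.
>
> **Step 1.** As block $j$, perform the next $3KM_j$ iterations of Algorithm 3.1 with $m_n=M_j$. Let $\Delta_j$ be the value of $\Delta$ on this block.
>
> **Step 2.** Put $M_{j+1}=2M_j$ if $j\ge2$, blocks $j-1$ and $j$ are both clean, and $\Delta_j>\Delta_{j-1}/2$. Otherwise put $M_{j+1}=M_j$. Increase $j$ by one and return to Step 1.

Nothing is reset between blocks, and the rule involves neither $L$, $\mu$ nor $r$. Each block adds $3K$ to $\sum1/m_n$, so Theorem 3.1 applies even when no error bound holds.

**Theorem 4.2** *Assume (C1)–(C3) and run Algorithm 4.1. For every pair $(\mu,r)$ satisfying (C4) and all $1\le n'\le n$,*

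$$E_n\le C\max\big\{r^2,\ 2^{-(n-n')/(12KQ)}E_{n'}\big\}.\tag{4.7}$$

*In particular, if $r=0$, then $\{s_n\}$ converges R-linearly to a solution, and $d(s_n)\le\varepsilon d(s_1)$ after $O(KQ\log(C/\varepsilon))$ iterations.*

*Proof* We may again assume $E_n>8C_0r^2$, so that $E_k>8r^2$ for $k\le n$. Let $n_j$ be the first index of block $j$, and put $\omega_j=\min\{1,M_j/Q\}$. A clean block with $n_{j+1}\le n$ consists of $K$ clean intervals of length $3M_j$. Since $K\sigma\ge2$, (3.5) and (4.1) give

$$2\omega_j^2E_{n_{j+1}}\le\Delta_j\le E_{n_j}.\tag{4.8}$$

*The inertial factor does not overshoot.* Suppose that a doubling follows block $j$, where $n_{j+1}\le n$. If $M_{j-1}\ge Q$, then (4.8) gives $\Delta_j\le E_{n_j}\le\Delta_{j-1}/2$, which contradicts the rule. So $M_{j-1}<Q$, and $M_{j+1}\le4M_{j-1}<4Q$. Thus every block that starts no later than $n$ has $M_j\le4Q$.

*Few blocks have a given length.* Consider the clean blocks contained in $\{n',\dots,n-1\}$. Group them into maximal strings of consecutive blocks with a common value of $M_j$. Let a string consist of the $k$ blocks $j_1,\dots,j_2$, with common value $M$. Write $E^-=E_{n_{j_1}}$ and $E^+=E_{n_{j_2+1}}$ for the energies at its two ends.

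For $j_1<j<j_2$, no doubling followed block $j$, so $\Delta_j\le\Delta_{j-1}/2$. If $k\ge2$, then (4.8) gives

$$2\omega_{j_1}^2E^+\le\Delta_{j_2-1}\le2^{2-k}\Delta_{j_1}\le2^{2-k}E^-.$$

Since $1/\omega_{j_1}\le4Q/M$, we conclude that

$$k\le\log_2(E^-/E^+)+1+2\log_2(4Q/M).$$

This also holds for $k=1$, because $E^+\le E^-$. Using $M\le4Q$ and $1+2\log_2z\le4\sqrt z$ for $z\ge1$, we obtain

$$kM\le4Q\log_2(E^-/E^+)+8\sqrt{QM}.\tag{4.9}$$

*Summation.* The energy can increase only at irregular indices, and by a total factor of at most $C_0$. So the logarithms in (4.9), summed over all strings, are at most $\log_2(C_0E_{n'}/E_n)$.

The values $M$ are powers of two not exceeding $4Q$. Each value has at most one string, apart from at most $N_0$ further strings created by blocks that are not clean. The last terms in (4.9) therefore sum to at most

$$\frac{16Q}{1-2^{-1/2}}+16N_0Q\le(55+16N_0)Q.$$

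The indices outside the strings belong to at most $N_0+2$ blocks, each of length at most $12KQ$. Altogether,

$$n-n'\le12KQ\big(5N_0+16+\log_2(C_0E_{n'}/E_n)\big).$$

This is (4.7). The last assertions follow by taking $n'=1$ and using Theorem 3.1. □

Estimate (4.7) holds for all admissible pairs $(\mu,r)$ at once, so the same algorithm benefits from weaker error bounds.

**Corollary 4.1** *Assume (C1)–(C3). Suppose that, for some $\mu_0>0$ and $\rho>1$, we have $\|v\|\ge\mu_0d(x)^\rho$ whenever $v\in(A+B)x$ and $d(x)\le R$. Then Algorithm 4.1 satisfies $\|s_n-p^*\|=O(n^{-1/(\rho-1)})$ for some $p^*\in\Omega$.*

*Proof* Put $\alpha=1/(\rho-1)$. For $\beta>0$ and each $n$, Condition (C4) holds with $r=\beta n^{-\alpha}$ and $\mu=\mu_0\beta^{\rho-1}/n$. Take $n'=\lceil n/2\rceil$. Then $(n-n')/Q\to\underline\chi\mu_0\beta^{\rho-1}/2$.

Fix $\beta$ so large that $C\,2^{-(n-n')/(12KQ)}\le4^{-\alpha}$ for all large $n$. For such $n$, (4.7) gives

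$$n^{2\alpha}E_n\le\max\{C\beta^2,\ (n')^{2\alpha}E_{n'}\}.$$

By induction, $n^{2\alpha}E_n$ is bounded. Theorem 3.1 completes the proof. □

**Remark 4.1** We have not optimized the constants. For $\delta=1$ and $\kappa=1/2$, the value of $\sigma$ is about $10^{-8}$. So the value of $K$ required by our proof is far too large for practical use. Theorem 4.2 settles the order of complexity, and it is not a recommendation for tuning.

## 5 Lower bounds

Theorems 5.1 and 5.2 use the same problem. Regard $\mathcal H=\mathbb C$ as a real Hilbert space, let $0<\mu\le L/2$, and put

$$Az=iLz,\qquad Bz=i(\mu-L)z,\qquad \nu=\mu/L.\tag{5.1}$$

Both operators are maximal monotone, $\Omega=\{0\}$, and (1.4) holds with equality.

For any step size $\chi_n>0$, formula (1.2) gives

$$e_n=\frac{i\chi_n\mu\,u_n}{1+i\chi_n(\mu-L)},\qquad g_n=(1-i\chi_nL)e_n,\qquad \theta_ng_n=\frac{e_n}{1+i\chi_nL}.$$

Consequently,

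$$q_n=\Big(1-\delta\frac{ix_n}{1+ix_n}\Big)u_n,\qquad 0<x_n:=\frac{\chi_n\mu}{1+\chi_n^2L(L-\mu)}\le\frac{\mu}{2\sqrt{L(L-\mu)}}\le\nu.\tag{5.2}$$

**Theorem 5.1** *Apply Algorithm 1.2 to (5.1) with $s_0=s_1\ne0$ and $\delta\in(0,2)$. Allow arbitrary sequences $\chi_n>0$, $\zeta_n\ge0$ and $\varphi_n\in(0,1]$. Then*

$$|s_{n+1}|\ge(1+\mu^2/L^2)^{-n}|s_1|\qquad(n\ge1).$$

*Proof* By (5.2), $s_{n+1}=T_nu_n$, where

$$T_n=\frac{1+i(1-\varphi_n\delta)x_n}{1+ix_n}.$$

Put $\psi=\arctan\nu<\pi/4$, $\psi'=\arctan x_n$ and $\psi''=\arctan((1-\varphi_n\delta)x_n)$. Then $-\psi\le\psi''\le\psi'\le\psi$. With $\eta=\psi'-\psi''\in[0,2\psi]$, we have

$$T_n=\frac{\cos\psi'}{\cos\psi''}\,e^{-i\eta},\qquad |T_n|\ge\cos\psi.$$

We show by induction that

$$s_n\ne0,\qquad \operatorname{Re}\big(e^{i\psi}s_{n-1}/s_n\big)\le\cos\psi.\tag{5.3}$$

This holds for $n=1$. Suppose that it holds for $n$. Since $\zeta_n\ge0$, the number

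$$z=e^{i\psi}u_n/s_n=e^{i\psi}\big(1+\zeta_n(1-s_{n-1}/s_n)\big)$$

has real part at least $\cos\psi$. Hence

$$|s_{n+1}|=|T_n|\,|z|\,|s_n|\ge\cos^2\psi\,|s_n|=\frac{|s_n|}{1+\nu^2}.\tag{5.4}$$

Moreover, $1/z$ lies in the closed disc whose center and radius both equal $1/(2\cos\psi)$. Therefore

$$\operatorname{Re}\frac{e^{i\psi}s_n}{s_{n+1}}=\frac{\cos\psi''}{\cos\psi'}\operatorname{Re}\frac{e^{i(2\psi+\eta)}}z\le\frac{\cos\psi''}{\cos\psi'}\cdot\frac{\cos^2(\psi+\eta/2)}{\cos\psi}.$$

The tangent is at most $\nu$ on $[\psi'',\psi']$ and at least $\nu$ on $[\psi,\psi+\eta/2]$. Integrating $(\log\cos)'=-\tan$ gives

$$\frac{\cos\psi''}{\cos\psi'}\le e^{\nu\eta},\qquad \cos^2(\psi+\eta/2)\le e^{-\nu\eta}\cos^2\psi.$$

This proves (5.3) for $n+1$. The theorem follows from (5.4). □

Since the sequences are arbitrary, Theorem 5.1 covers adaptive inertia, restarts of the inertia and line searches. The next result shows that Algorithm 1.1 is also slow in the range $\zeta<1$ considered in [1].

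**Theorem 5.2** *Apply Algorithm 1.1 to (5.1) with $s_0=s_1$, $\delta\in(0,2)$ and arbitrary step sizes. Let $\zeta\ge0$ and $\varphi>0$ be constants with $\varphi(1+\zeta)\le1$. Then*

$$|s_{n+1}|^2\ge\big(1-5n(1+\zeta)\mu^2/L^2\big)|s_1|^2\qquad(n\ge1).$$

*Proof* We may assume $|s_1|=1$. Put $\beta=1-\varphi(1+\zeta)$ and $\lambda=\varphi+\beta=1-\varphi\zeta$, so that $\lambda\ge1/(1+\zeta)$. Then

$$s_{n+1}=(1-\varphi)s_n+\varphi q_n,\qquad u_{n+1}=\beta s_n+(1-\beta)q_n.$$

By (5.2), $|q_n|\le|u_n|$, so all these points lie in the closed unit disc. Formula (5.2) then also gives $|q_n|^2\ge|u_n|^2-\nu^2$ and $|q_n-u_n|\le2\nu$.

The differences $w_n=q_n-s_n$ satisfy $w_n=(1-\lambda)w_{n-1}+(q_n-u_n)$, with $w_0=0$. Hence $|w_n|\le2\nu/\lambda$. By (2.1), one iteration decreases $\min\{|s_n|^2,|u_n|^2\}$ by at most

$$\nu^2+\lambda|w_n|^2\le\nu^2+4\nu^2/\lambda\le5(1+\zeta)\nu^2.\qquad\square$$

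Halving the distance therefore takes at least $3(L/\mu)^2/(20(1+\zeta))$ iterations. So the term $Q^2/m$ in Theorem 4.1 cannot be improved in order, and the optimal order requires $\zeta$ to be at least of order $L/\mu$.

We finally consider the role of monotonicity. Suppose that $B$ is the normal cone of a closed convex set and that $A$ is only pseudomonotone. Then (3.2) remains valid for $y\in\Omega$ and $y^*=0$. At a regular index, (1.4) gives

$$d(u_n)\le\|e_n\|+\|g_n\|/(\chi_n\mu)\le2Q\|e_n\|,$$

and hence $d(q_n)^2\le(1-c_0/(4Q^2))\,d(u_n)^2$. So the quadratic order survives. Lemma 4.1, in contrast, uses (3.2) at a point outside $\Omega$, and the following theorem shows that this use of monotonicity is essential. The proof follows the classical idea of revealing one coordinate per evaluation [21].

**Theorem 5.3** *Let $N\ge16$ and $L=2\sqrt N\log N$, and let $B$ be the normal cone of $\mathbb R^N_+$. There is an $L$-Lipschitz pseudomonotone operator $A$ on $\mathbb R^N$ such that $\Omega\ne\emptyset$, (1.4) holds with $\mu=1$, and the following is true. Every point $x$ obtained from the origin by linear combinations, projections onto $\mathbb R^N_+$ and at most $N/2$ evaluations of $A$ satisfies $d(x)>d(0)/2$. In particular, halving the distance takes more than $L^2/(32\log^2L)$ evaluations.*

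*Proof* Put $S_0=0$ and $S_k(x)=\sum_{i\le k}e^{-x_i}$. Define $G:\mathbb R^N\to\mathbb R^N_+$ by

$$G_k(x)=\min\{S_k(x),1\}-\min\{S_{k-1}(x),1\}.$$

Then $G_1>0$. Let $\Omega_0=\{x:S_N(x)\le1\}$, a closed convex subset of $\mathbb R^N_+$. Let $D=\sqrt N\log N$, and set

$$Ax=-\min\{\operatorname{dist}(x,\Omega_0),D\}\,\frac{G(x)}{\|G(x)\|}.$$

*Lipschitz continuity.* The map $G$ is locally Lipschitz, and it is smooth away from the hypersurfaces $S_k=1$. If $S_{k-1}(x)<1<S_k(x)$, its derivative in a direction $h$ has the following entries: $-G_ih_i$ for $i<k$, then $\sum_{i<k}G_ih_i$ in position $k$, and zero afterwards. If $S_N(x)<1$, the entries are $-G_ih_i$ for all $i$.

In both cases the derivative has norm at most $\sqrt2\,\|G(x)\|\,\|h\|$. Thus $G/\|G\|$ is $\sqrt2$-Lipschitz, and $A$ is Lipschitz with constant $1+\sqrt2D\le L$.

*Pseudomonotonicity.* For $\vartheta\in[0,N]$, put

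$$\Psi(\vartheta,x)=\sum_{i=1}^N\min\{1,\max\{\vartheta-i+1,0\}\}\,e^{-x_i}.$$

This function is convex in $x$. In $\vartheta$ it is continuous and increases strictly from $0$ to $S_N(x)$. For $x\notin\Omega_0$ there is thus a unique $\vartheta(x)$ with $\Psi(\vartheta(x),x)=1$. At this value of $\vartheta$, the gradient of $\Psi$ with respect to $x$ is $-G(x)$.

Suppose that $\langle Ax,x-y\rangle<0$. Then $x\notin\Omega_0$ and $\langle G(x),x-y\rangle>0$, so convexity gives $\Psi(\vartheta(x),y)>1$. Hence $y\notin\Omega_0$ and $\vartheta(y)<\vartheta(x)$. Using convexity again,

$$1>\Psi(\vartheta(y),x)\ge1-\langle G(y),x-y\rangle.$$

So $\langle Ay,x-y\rangle<0$. This is the contrapositive of the implication in Definition 2.1.

*The error bound.* If $x\in\mathbb R^N_+$, then $x+(\log N,\dots,\log N)\in\Omega_0$, so $\operatorname{dist}(x,\Omega_0)\le D$. The vector $Ax$ and all elements of $Bx$ have nonpositive entries. Therefore every $v\in(A+B)x$ satisfies

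$$\|v\|\ge\|Ax\|=\operatorname{dist}(x,\Omega_0).$$

Also, $0\in(A+B)x$ for $x\in\Omega_0$. Hence $\Omega=\Omega_0$, and (1.4) holds with $\mu=1$.

*The lower bound.* If $x_k=0$, then $S_k(x)\ge1$, so $G_j(x)=0$ for all $j>k$. Each evaluation of $A$ thus makes at most one new coordinate available. Linear combinations and projections onto $\mathbb R^N_+$ make none available. After at most $N/2$ evaluations, the last $k\ge N/2$ coordinates of $x$ are still zero.

For $p\in\Omega$, Jensen's inequality shows that the mean of the last $k$ coordinates of $p$ is at least $\log k$. Since $N\ge16$ and $d(0)\le D$,

$$d(x)\ge\sqrt k\log k\ge\frac{3D}{4\sqrt2}>\frac{d(0)}2.$$

Finally, $\log N\le2\log L$ gives $N/2\ge L^2/(32\log^2L)$. □

## 6 Conclusions

Under an error bound, the relaxation point changes the worst-case order of inertial projection and contraction algorithms. Relaxation toward the extrapolated point gives order $(L/\mu)^2$ at best, for every nonnegative inertial rule. Relaxation toward the current iterate gives the optimal order $L/\mu$ when the inertial factor is large, and a suitable factor can be found during the iteration. For pseudomonotone problems, the methods of Theorem 5.3 can gain at most a squared logarithm over the quadratic order.

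These are worst-case statements. They do not conflict with the experiments in [1], which concern convex minimization with small inertial factors. We have not carried out numerical tests. Two questions remain open: whether $K$ can be reduced to a practical size, and whether the logarithm in Theorem 5.3 can be removed.
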